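# THE CRAMÉR–WOLD THEOREM IN HILBERT SPACE: SHARP CRITERIA FOR QUADRICS AND MISSING CONES

Claude

*Autonomous unpublished manuscript*

**Abstract.** A cone of directions in $\mathbb R^d$ determines the probability measures satisfying the Carleman condition exactly when it lies in no projective hypersurface. It determines all probability measures exactly when it is dense. We show that both criteria fail in infinite-dimensional Hilbert space, and we find what replaces them for two classes of cones. If $A$ is bounded, self-adjoint and indefinite, then the quadric $\langle Ax,x\rangle=0$ determines the measures satisfying the Carleman condition if and only if $\operatorname{tr}|A|=\infty$. It determines all probability measures if and only if, in addition, $\operatorname{tr}A_+^{1/2}=\operatorname{tr}A_-^{1/2}=\infty$. Diagonal hypersurfaces of every degree are classified likewise. A convex cone of directions with unconditional cross-section can be omitted, with no assumption on the measures, if and only if the Dirichlet eigenvalues of its $n$-dimensional coordinate sections are unbounded. For general symmetric convex cross-sections we prove this up to a factor $\log^3 n$.

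*2020 Mathematics Subject Classification.* Primary 60B11; Secondary 60E10, 28C20, 42B10, 62H15.

*Key words and phrases.* Cramér–Wold theorem, Hilbert space, trace class, uncertainty principle, Dirichlet eigenvalue.

## 1. Introduction

Which one-dimensional projections of a probability measure suffice to determine it? In $\mathbb R^d$ the answer is known. With no assumption on the measure, the directions must be dense. Following work of Rényi [13], Gilbert [10] and Bélisle, Massé and Ransford [1], Cuesta-Albertos, Fraiman and Ransford [7] showed that, under the Carleman condition, it is necessary and sufficient that the directions lie in no projective hypersurface. A dual statement about ridge functions is due to Lin and Pinkus [11], and sequential and quantitative versions have appeared recently [4, 5].

The method of random projections is used mainly for functional data, and so in a Hilbert space $\mathcal H$. There, [7] gives sufficient conditions only. The principal one is that the measure satisfy the Carleman condition and that the directions form a set of positive gaussian measure. See [8] for Banach spaces. We know of no earlier criterion that decides whether a hypersurface of $\mathcal H$ is enough, or whether a convex cone of directions may be omitted.

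The answers turn out to be spectral rather than algebraic. Let $A=A_+-A_-$ be bounded and self-adjoint, with nonzero positive and negative parts. In finite dimensions the quadric $\langle Ax,x\rangle=0$ never suffices. In $\mathcal H$ there are exactly three cases.

- If $\operatorname{tr}|A|<\infty$, it fails even for compactly supported measures.
- If $\operatorname{tr}|A|=\infty$, but $A_+^{1/2}$ or $A_-^{1/2}$ has finite trace, it determines every measure satisfying the Carleman condition, but not every measure.
- Otherwise it determines every probability measure.

For $\sum a_kx_k^m=0$ with $m$ even, the exponents $1$ and $1/2$ become $2/m$ and $2/(m+2)$. For $m$ odd, the middle case disappears.

In §3 we construct compactly supported measures whose projections agree on a prescribed hypersurface of a summable type. This gives a sharp Cramér–Wold theorem, valid for arbitrary cones, for random smooth functions with finite moments. We also show that, when one of the two measures is unrestricted, avoiding every hypersurface is no longer enough.

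In §4 we prove an uncertainty principle for symmetric convex sets. It is exact for unconditional sets and has a logarithmic gap in general. In particular, an elliptical cone whose cross-section has semi-axes $r_k$ can be omitted, for all measures, precisely when $\sum 1/r_k=\infty$. Thus a condition of Carleman type on the directions replaces the Carleman condition on the measure.

The classification of quadrics and diagonal hypersurfaces is completed in §5, and §6 draws the consequences for goodness-of-fit tests. We do not obtain a criterion for arbitrary cones and arbitrary measures in $\mathcal H$.

## 2. Preliminaries

Throughout, $\mathcal H$ is a real, separable, infinite-dimensional Hilbert space with orthonormal basis $(e_k)$. We write $x_k:=\langle x,e_k\rangle$ and $F_n:=\operatorname{span}\{e_1,\dots,e_n\}$. Measures are finite Borel measures, possibly complex, with total variation norm $\|\nu\|$. A *law* is a probability measure. The *transform*

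$$\widehat\nu(x):=\int e^{i\langle x,y\rangle}\,d\nu(y)$$

is continuous and determines $\nu$. If $L$ is a closed subspace and $z\in\mathcal H$, then the *slice* $x\mapsto\widehat\nu(z+x)$, $x\in L$, is again a transform, namely that of the projection of $e^{i\langle z,y\rangle}d\nu(y)$ onto $L$.

A *cone* is a nonempty union of lines through the origin. For laws $P,Q$, the directions in which their projections agree form the closed cone

$$\mathcal E(P,Q)=\{x:\widehat P(tx)=\widehat Q(tx)\text{ for all }t\in\mathbb R\}.$$

A law $P$ satisfies the *Carleman condition* if $m_n:=\int\|y\|^n\,dP(y)$ is finite for all $n$ and $\sum m_n^{-1/n}=\infty$.

A cone $E$ is *universally determining* if $E\subset\mathcal E(P,Q)$ implies $P=Q$ for all laws $P,Q$. It is *Carleman determining* if this implication holds whenever $P$ satisfies the Carleman condition, $Q$ being arbitrary. We write $Z(p)$ for the zero set of a polynomial $p$.

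**Proposition 2.1.** *A cone $E$ is universally determining if and only if the only complex measure whose transform vanishes on $E$ is zero.*

*Proof.* Suppose that $\nu\ne0$ and $\widehat\nu=0$ on $E$. As $E=-E$, the transforms of the real and imaginary parts of $\nu$ vanish on $E$ too, so we may take $\nu$ real. As $0\in E$, we have $\nu=c(P-Q)$ with $P\neq Q$, and $E\subset\mathcal E(P,Q)$. For the converse, take $\nu=P-Q$. □

Non-degenerate gaussian measures charge all nonempty open sets. Hence the following is a special case of [7, Theorem 4.1].

**Proposition 2.2.** *If $P$ satisfies the Carleman condition and $\mathcal E(P,Q)$ has nonempty interior, then $P=Q$.*

The next lemma is a form of the continuity property in Sazonov's theorem [14].

**Lemma 2.3.** *Let $(f_k)$ be orthonormal, and let $\alpha_k>0$ satisfy $\sum\alpha_k^2=\infty$. Suppose that $\widehat\nu(x+c_kf_k)=0$ for all $k$, where $c_k=O(1/\alpha_k)$. Then $\widehat\nu(x)=0$.*

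*Proof.* The numbers $\tau_k:=\int\langle y,f_k\rangle^2(1+\|y\|^2)^{-1}d|\nu|(y)$ are summable. So $\tau_k/\alpha_k^2\to0$ along a subsequence. Along it, $c_k\langle y,f_k\rangle\to0$ in $|\nu|$-measure, and dominated convergence gives the result. □

## 3. The hypersurface criterion in infinite dimensions

The construction in [7, Theorem 3.5] relies on Lebesgue measure. Here is a substitute in $\mathcal H$.

**Theorem 3.1.** *Let $m\ge2$, and let $p(x):=\sum_k\varepsilon_k\langle x,y_k\rangle^m$, where $\varepsilon_k=\pm1$ and $y_k\in\mathcal H$. Assume that:*

- *$\sum_k\|y_k\|^2<\infty$;*
- *$p$ is not identically zero.*

*Then there exist mutually singular, compactly supported laws $P,Q$ with $\mathcal E(P,Q)=Z(p)$.*

*Remark.* The exponent $2$ cannot be raised, whatever the degree. See Theorem 5.2.

The proof uses a family of densities in which only the $m$-th cumulant varies.

**Lemma 3.2.** *Let $m\ge2$. There exist probability densities $\rho_t$ on $\mathbb R$, for $|t|\le1$, that are positive, centred and smooth in both variables, and constants $c,C>0$, such that*

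$$\partial_t\rho_t=(-1)^m\rho_t^{(m)},\qquad \rho_t(u)\le Ce^{-c|u|},\qquad |\rho_t^{(j)}|\le C\rho_t\quad(j\le m).$$

*Proof.* Let $k_t$ be the real function with transform $\exp(-s^{2m}+t(is)^m)$. Then $\int k_t=1$. Shifting the contour in the inversion formula gives $|k_t^{(j)}(u)|\le C_je^{-2|u|}$, uniformly in $t$.

Put $\ell(u):=\frac c2e^{-c|u|}$ and $\rho_t:=\ell*k_t$, where $0<c\le1$. Since $|\ell(u-v)/\ell(u)-1|\le e^{c|v|}-1$, we have

$$|\rho_t/\ell-1|\le\int|k_t(v)|(e^{c|v|}-1)\,dv\le\tfrac12$$

when $c$ is small. Likewise $|\rho_t^{(j)}|\le\ell\int|k_t^{(j)}(v)|e^{c|v|}dv\le C\rho_t$. The differential equation and the vanishing of the mean can be read off from the transform. □

*Proof of Theorem 3.1.* Choose weights $w_i\ge1$ with $w_i\to\infty$ such that

$$\sum_k\|y_k\|_w^2<\infty,\qquad\text{where }\|y\|_w^2:=\sum_iw_i\langle y,e_i\rangle^2.$$

Closed balls of this norm are compact in $\mathcal H$. For any such weights, we shall find $P,Q$ supported on one of these balls.

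Fix $N$. For $\xi\in\mathbb R^N$ and $|t|\le1$, put

$$\rho(t,\xi):=\prod_{k\le N}\rho_{\varepsilon_kt}(\xi_k),\qquad Y(\xi):=\sum_{k\le N}\xi_ky_k,\qquad L:=\sum_{k\le N}\varepsilon_k(-\partial_k)^m.$$

Then $L\rho=\partial_t\rho$. Under the density $\rho(t,\cdot)$, the $\xi_k$ are independent and centred, with bounded variances. Hence there is $R$, independent of $N$ and $t$, such that $\|Y\|_w\le R$ with probability at least $1/2$.

Let $\Theta(y):=\theta(\|y\|_w^2)$, where $\theta$ is smooth, takes values in $[0,1]$, equals $1$ on $[0,R^2]$ and vanishes beyond $2R^2$. Each derivative $D^j\Theta$ is a uniformly bounded multilinear form for $\|\cdot\|_w$. Let $\chi$ be a smooth probability density with compact support in $(-1,1)$, and set

$$u_N(\xi):=\Theta(Y(\xi))\int\chi(t)\rho(t,\xi)\,dt.$$

Then $u_N\ge0$ and $1/2\le\int u_N\le1$.

We claim that $\int|Lu_N|$ is bounded independently of $N$. Write $h_{k,i}:=\partial_k^i\rho/\rho$. For $i\le m$ this is a uniformly bounded function of $t$ and $\xi_k$ alone. By Leibniz's rule,

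$$L\big(\Theta(Y)\rho\big)=\Theta(Y)\,\partial_t\rho+(-1)^m\rho\sum_{j=1}^m\binom mjS_j,\qquad S_j:=\sum_{k\le N}\varepsilon_kh_{k,m-j}\,D^j\Theta(Y)(y_k,\dots,y_k).$$

After an integration by parts in $t$, the first term contributes at most $\int|\chi'|$. For $j\ge2$ we have $|S_j|\le C\sum\|y_k\|_w^j$, which is finite. Finally,

$$|S_1|\le C\Big\|\sum_{k\le N}\varepsilon_kh_{k,m-1}y_k\Big\|_w.$$

The variables $h_{k,m-1}$ are independent, and they are centred because $m\ge2$. So $\int|S_1|\rho\,d\xi\le C(\sum\|y_k\|_w^2)^{1/2}$. This proves the claim.

Let $\mu_N$ and $\nu_N$ be the images under $Y$ of $u_N\,d\xi$ and $Lu_N\,d\xi$. Integration by parts gives

$$\widehat\nu_N(x)=i^m\widehat\mu_N(x)\sum_{k\le N}\varepsilon_k\langle x,y_k\rangle^m.$$

These real measures have bounded norms and are supported on the compact set $\{\|y\|_w^2\le2R^2\}$. Passing to weak\* limits along a subsequence, we obtain real measures $\mu,\nu$ on this set with

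$$\widehat\nu=i^mp\,\widehat\mu,\qquad\widehat\mu(0)\ge1/2.$$

In particular $\widehat\nu(0)=0$ and $\nu\ne0$. Let $P,Q$ be the normalized positive and negative parts of $\nu$. Then $x\in\mathcal E(P,Q)$ if and only if $t^mp(x)\widehat\mu(tx)=0$ for all $t$, that is, if and only if $p(x)=0$. □

For smooth data this yields a criterion for every cone. Let $\mathcal S$ be the Fréchet space of those $y\in\mathcal H$ for which $\|y\|_s^2:=\sum k^{2s}y_k^2$ is finite for all $s$. For the trigonometric basis, $\mathcal S$ is the space of smooth periodic functions. Call a homogeneous polynomial $\sum c_{k_1\dots k_m}x_{k_1}\cdots x_{k_m}$ *smooth* if its coefficients are $O((\max_ik_i)^{-s})$ for every $s$.

**Theorem 3.3.** *For a cone $E\subset\mathcal H$, the following are equivalent.*

(a) *No nonzero smooth homogeneous polynomial vanishes on $E$.*

(b) *If $P,Q$ are laws under which every $\|y\|_s$ has finite moments of all orders, if $P$ satisfies the Carleman condition, and if $E\subset\mathcal E(P,Q)$, then $P=Q$.*

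(c) *If $P,Q$ are laws supported on compact subsets of $\mathcal S$, and if $E\subset\mathcal E(P,Q)$, then $P=Q$.*

*Proof.* Assume (a), and let $P,Q$ be as in (b). The polynomial $\int\langle x,y\rangle^m\,d(P-Q)(y)$ is smooth, since $|y_{k_1}\cdots y_{k_m}|\le(\max k_i)^{-s}\|y\|_s^m$ for $s\ge0$. It vanishes on $E$, and hence identically. Thus corresponding projections of $P$ and $Q$ have the same moments. By Carleman's theorem they coincide, and so $P=Q$. Clearly (b) implies (c).

Now suppose that a nonzero smooth $p$ vanishes on $E$. Replacing $p$ by $p^2$, we may assume that its degree $m$ is at least $2$. Substitute

$$x_{k_1}\cdots x_{k_m}=\frac1{2^mm!}\sum_{\sigma\in\{\pm1\}^m}\sigma_1\cdots\sigma_m\Big\langle x,\sum_i\sigma_ie_{k_i}\Big\rangle^m.$$

This gives $p(x)=\sum\varepsilon_j\langle x,y_j\rangle^m$ with $\sum_j\|y_j\|_s^2<\infty$ for all $s$. The sequence $b_i:=\sum_j\langle y_j,e_i\rangle^2$ therefore decreases faster than every power of $i$. In the proof of Theorem 3.1 we may take $w_i:=1+\min(e^i,b_i^{-1/2})$. Closed balls of $\|\cdot\|_w$ are then compact in $\mathcal S$, so (c) fails. □

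In $\mathbb R^d$, no moment hypothesis on $Q$ is needed. In $\mathcal H$ it cannot be dropped, however large a class of continuous polynomials is used.

**Theorem 3.4.** *There exist laws $P\ne Q$ on $\mathcal H$ such that:*

- *$P$ is supported on a compact subset of a plane;*
- *no nonzero continuous polynomial vanishes on $\mathcal E(P,Q)$.*

*Proof.* Choose $v_n\in F_{n+1}$ so that each member of some dense subset of $\mathcal H$ occurs infinitely often in the sequence. Put

$$z_n:=e_1+\delta_nv_n+\delta_n^ne_{n+2},$$

where $\delta_n\in(0,1/n)$ will be chosen below. Suppose that a continuous polynomial $q$ vanishes at every $z_n$, and let $v$ belong to the dense subset. Then $q(e_1+\delta_nv)=O(\delta_n^n)$ along the indices with $v_n=v$. So the polynomial $\delta\mapsto q(e_1+\delta v)$ is zero, and by density $q=0$. It remains to arrange that $z_n\in\mathcal E(P,Q)$ for all $n$.

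Let $P$ be uniform on $[0,1]^2\subset F_2$, and let $(Y_1,Y_2)$ be uniform on $[0,1]\times[0,2]$. We construct $Y_3,Y_4,\dots$ inductively. The inductive hypothesis is that the law of $Y':=(Y_1,\dots,Y_{n+1})$ is a finite sum of measures, each absolutely continuous on a coordinate subspace containing $e_1$.

The maps $y\mapsto y+\delta\langle y,v_n\rangle e_1$ preserve these subspaces and tend to the identity as $\delta\to0$. By continuity of the linear group action on $L^1$, the density $f$ of $T:=\langle Y',e_1+\delta v_n\rangle$ tends in $L^1$ to the uniform density on $[0,1]$. So does the density $f_0$ of the same linear form under $P$. Choose $\delta=\delta_n$ so that $\|f-f_0\|_1\le2^{-n}$.

Given $Y'$, put $T':=T$ with probability $\min(1,f_0(T)/f(T))$. Otherwise draw $T'$ independently, with density proportional to $(f_0-f)^+$. Then $T'$ has density $f_0$. Set $Y_{n+2}:=\delta_n^{-n}(T'-T)$. This preserves the inductive hypothesis, and $Y_{n+2}\ne0$ with probability at most $2^{-n}$.

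By the Borel–Cantelli lemma, $Y:=\sum Y_ke_k$ is almost surely a finite sum. Let $Q$ be its law. At stage $n$ we arranged that $\langle Y,z_n\rangle=T'$, so $z_n\in\mathcal E(P,Q)$. The second marginals of $P$ and $Q$ differ, so $P\neq Q$. □

## 4. Missing cones

Let $U\subset\mathcal H$ be nonempty, closed, convex and symmetric. We say that $U$ *carries a transform* if there is a complex measure $\nu\ne0$ with $\widehat\nu=0$ outside $U$. This property is invariant under dilation of $U$. We call $U$ *unconditional* if it is invariant under all changes of sign of the coordinates. A closed convex unconditional set that contains $x$ also contains every $x'$ with $|x'_k|\le|x_k|$ for all $k$.

For convex $V\subset\mathbb R^n$, the principal Dirichlet eigenvalue is

$$\lambda(V):=\inf\Big\{\int\|\nabla g\|^2:\ g\in C_c^\infty(\mathbb R^n)\text{ real},\ \operatorname{supp}g\subset V,\ \int g^2=1\Big\}.$$

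It is $\infty$ if $V$ has empty interior, and $\lambda(tV)=t^{-2}\lambda(V)$.

**Theorem 4.1.** *Let $U$ be as above, and put $\lambda_n:=\lambda(U\cap F_n)$.*

(a) *If $(\lambda_n)$ is bounded, then $U$ carries the transform of a law with finite second moment.*

(b) *If $U$ carries a transform, then $\lambda_n=O(\log^3n)$.*

(c) *If $U$ is unconditional, then the following are equivalent:*

- *$U$ carries a transform;*
- *$(\lambda_n)$ is bounded;*
- *$U$ contains a box $\{x\in\mathcal H:|x_k|\le r_k\text{ for all }k\}$ with $r_k>0$ and $\sum r_k^{-2}<\infty$.*

*Remarks.* (i) For a ball, the fact that no transform of a law is carried follows from Schoenberg's description of radial positive definite functions [15].

(ii) Part (a) is the usual convolution-square construction. The difficulty in (b) and (c) is that $\nu$ is controlled only in total variation. Its transform need not be a convolution square, and passing to an $L^2$ uncertainty principle would introduce constants depending on the dimension.

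(iii) We do not know whether the logarithm in (b) can be removed.

We deduce the theorem from a finite-dimensional estimate.

**Proposition 4.2.** *Let $V\subset\mathbb R^n$ be closed, convex and symmetric. Let $K\ge1$ and $R>0$. Assume that $\nu$ is a complex measure on $\mathbb R^n$ such that*

$$\widehat\nu(0)=1,\qquad\|\nu\|\le K,\qquad|\nu|\{\|y\|>R\}\le\tfrac1{16},\qquad\widehat\nu=0\text{ outside }V.\tag{1}$$

*Then there is $C$, depending only on $K$, such that:*

(a) *$\lambda(V)\le CR^2(1+\log_2n)^3$;*

(b) *if $V$ is unconditional, then it contains a vector $r$ with positive coordinates and $\sum r_k^{-2}\le CR^2$.*

*Remark.* Bohman's problem asks for the least second moment of a law whose transform vanishes outside $V$. It was solved for intervals in [3] and for balls in [9]. Take $K=1$ and use Chebyshev's inequality. For every unconditional convex body, the answer then lies between $c\lambda(V)$ and $4\lambda(V)$, with $c>0$ absolute. The upper bound comes from convolution squares.

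If $\|x\|\le1/(4KR)$, then (1) gives $|\widehat\nu(x)-1|\le KR\|x\|+\frac18<1$. Hence

$$V\supset\{\|x\|\le1/(4KR)\}.\tag{2}$$

Let $\gamma_\sigma$ be the centred gaussian law with covariance $\sigma^2I$. The following lemma uses the familiar majority-vote polynomial to approximate the indicator of a ball by the transform of a combination of very wide gaussians.

**Lemma 4.3.** *Let $N\ge1$ be an integer and let $\rho>0$. On any Euclidean space there is a measure*

$$\mu=\sum_{l=N}^{2N}c_l\gamma_{\sigma_l},\qquad\sigma_l^2=\frac l{4\rho^2},\qquad\sum|c_l|\le9^N,$$

*whose transform $W$ satisfies $0\le W\le1$ everywhere and $W\ge1-2^{-N}$ on $\{\|y\|\le\rho\}$.*

*Proof.* Put $q(y):=\exp(-\|y\|^2/8\rho^2)$, so that $q^l$ is the transform of $\gamma_{\sigma_l}$. Let

$$W:=\sum_{l=N}^{2N}\binom{2N}lq^l(1-q)^{2N-l}.$$

Expanding gives $W=\sum_{l=N}^{2N}c_lq^l$ with $\sum|c_l|\le3^{2N}$. Clearly $0\le W\le1$. If $\|y\|\le\rho$, then $1-q\le1/8$, so $1-W\le4^N8^{-N}$. □

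*Proof of Proposition 4.2(b).* We first show that, for $b_k\ge0$,

$$V\subset\Big\{x:\sum b_k|x_k|\le1\Big\}\quad\Longrightarrow\quad\sum b_k^{2/3}\le C_1R^{2/3},\tag{3}$$

with $C_1$ depending only on $K$.

We may suppose that $b_1\ge\dots\ge b_n$. By (2), $b_1\le4KR$. Put $n_j:=2^j$ and $\eta_j:=2^{-n_j}$, and choose $j_0=j_0(K)$ so that

$$\prod_{j\ge j_0}(1+2\eta_j)\le1+\frac1{8K}.$$

In particular $\sum_{j\ge j_0}\eta_j\le1/(16K)$.

From now on, $j$ ranges over the indices $j\ge j_0$ for which $2^{j+1}\le n$ and $\beta_j:=b_{2^{j+1}}>0$. Put

$$I_j:=\{k:2^j<k\le2^{j+1}\},\qquad s_j:=n_j\beta_j^{2/3},\qquad S:=\sum_js_j.$$

By monotonicity, $\sum b_k^{2/3}\le2^{j_0+1}(4KR)^{2/3}+2S$. So it suffices to show that $S^{3/2}\le300R$. Suppose the contrary.

Apply Lemma 4.3 on $\mathbb R^{I_j}$, with $N=n_j$ and $\rho_j^2:=2R^2s_j/S$, to obtain $\mu_j$ and $W_j$. Let $\mu_j'$ be the restriction of $\mu_j$ to the set

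$$\Big\{x:\sum_{k\in I_j}|x_k|\ge t_j\Big\},\qquad t_j:=\frac{n_j^{3/2}}{100\rho_j}.$$

The complement of this set has volume $(2t_j)^{n_j}/n_j!\le(2et_j/n_j)^{n_j}$. Each gaussian occurring in $\mu_j$ has density at most $(\rho_j/\sqrt{n_j})^{n_j}$. Hence

$$\|\mu_j-\mu_j'\|\le(18e/100)^{n_j}\le\eta_j.$$

Thus the transform $M_j$ of $\mu_j'$ satisfies $|M_j-W_j|\le\eta_j$. We regard $M_j$ and $W_j$ as functions on $\mathbb R^n$.

For a set $J$ of indices, put

$$M_J:=\prod_{j\in J}M_j\prod_{j\notin J}(1-M_j),$$

and define $W_J$ similarly. Then $W_J\ge0$ and $\sum_JM_J=\sum_JW_J=1$. Expanding the products gives

$$\sum_J|M_J-W_J|\le\prod_j(1+2\eta_j)-1\le\frac1{8K}.\tag{4}$$

Call $J$ *heavy* if $\sum_{j\in J}s_j\ge S/2$, and *light* otherwise. If $J$ is heavy, then $M_J$ is the transform of a product measure concentrated on points $x$ with

$$\sum_kb_k|x_k|\ge\sum_{j\in J}\beta_jt_j=\frac{\sqrt S}{100\sqrt2\,R}\sum_{j\in J}s_j\ge\frac{S^{3/2}}{200\sqrt2\,R}>1.$$

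At these points $\widehat\nu=0$. By Fubini's theorem, $\int M_J\,d\nu=0$.

Next let $\|y\|\le R$, and let $J(y)$ be the set of $j$ for which $\sum_{k\in I_j}y_k^2\le\rho_j^2$. Then $\sum_{j\notin J(y)}\rho_j^2\le R^2$, so $J(y)$ is heavy. Every light set therefore omits an element of $J(y)$, and

$$\sum_{J\text{ light}}W_J(y)\le\sum_{j\in J(y)}(1-W_j(y))\le\frac1{16K}.$$

For $\|y\|>R$, the left-hand side is at most $1$. Combining these bounds with (1) and (4), we get

$$1=\int\sum_{J\text{ light}}M_J\,d\nu\le\frac18+\frac1{16}+\frac1{16}.$$

This contradiction proves (3).

Now put $\Lambda:=2C_1^3R^2$, and suppose that $V$ misses the convex set

$$D:=\Big\{r\in(0,\infty)^n:\sum r_k^{-2}\le\Lambda\Big\}.$$

Then there is $b\ne0$ with $\sup_V\langle b,\cdot\rangle\le\inf_D\langle b,\cdot\rangle$. Since $D$ is stable under increasing the coordinates, all $b_k\ge0$. Take $r_k$ proportional to $b_k^{-1/3}$, letting $r_k\to\infty$ where $b_k=0$. This shows that the infimum is at most $\Lambda^{-1/2}(\sum b_k^{2/3})^{3/2}$.

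Normalize $b$ so that $\sum b_k^{2/3}=\Lambda^{1/3}$. As $V$ is unconditional, it lies in $\{\sum b_k|x_k|\le1\}$. This contradicts (3). So $V$ meets $D$. □

For part (a) we perturb a nearly optimal density and estimate its Fisher information. Writing the score of a sum as a conditional expectation is the method of Stam and Blachman [2]. Fisher information and ground states are also used in the recent proof of the reverse Faber–Krahn inequality [6], but we need no result from that paper.

*Proof of Proposition 4.2(a).* **Step 1.** There is $c=c(K)>0$ with the following property. If $F\subset\mathbb R^n$ is a subspace of dimension $k\ge1$, if $G$ is a standard gaussian vector in $F$, and if $d:=c\sqrt k/R$, then

$$\mathbb E\operatorname{dist}\big(G,\,d^{-1}(V\cap F)\big)^2\le k/16.\tag{5}$$

The projection of $\nu$ onto $F$ satisfies (1) with $V\cap F$ in place of $V$. We denote it again by $\nu$. Put $N:=\lfloor k/112\rfloor$, and suppose first that $2^N\ge4K$. Apply Lemma 4.3 with $\rho=R$. By (1), $|\int(1-W)\,d\nu|\le\frac14+\frac1{16}$. Also $\gamma_\sigma(V\cap F)$ decreases with $\sigma$. Hence

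$$\frac12\le\Big|\int W\,d\nu\Big|=\Big|\int\widehat\nu\,d\mu\Big|\le K9^N\gamma_{\sigma_N}(V\cap F).$$

Thus the $1$-Lipschitz function $\Delta:=\operatorname{dist}(G,\sigma_N^{-1}(V\cap F))$ vanishes with probability at least $18^{-N}\ge e^{-3N}$. Gaussian concentration bounds this probability by $\exp(-(\mathbb E\Delta)^2/2)$, and the gaussian Poincaré inequality gives $\operatorname{Var}\Delta\le1$. So $\mathbb E\Delta^2\le7N\le k/16$. Since $\sigma_N\ge\sqrt k/(30R)$, we obtain (5) for all $c\le1/30$.

The remaining values of $k$ are bounded in terms of $K$. For these, (5) follows from (2) when $c$ is small enough.

**Step 2.** By (2), $\lambda(V)$ is finite, and we may suppose it positive. Put $\ell:=1+\log_2n$ and $\delta:=1/(24\ell)$. Choose an admissible $g$ with $\int\|\nabla g\|^2\le(1+\delta)\lambda(V)$.

Let $X$ have density $g^2$, and let $s:=2\nabla g(X)/g(X)$ be its score. Then $\mathbb Es=0$ and $\mathbb E\nabla h(X)=-\mathbb E[h(X)s]$ for test functions $h$. Let $\Phi$ be the covariance matrix of $s$. Its trace $T$ equals $4\int\|\nabla g\|^2$, so

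$$4\lambda(V)\le T\le4(1+\delta)\lambda(V).\tag{6}$$

Let $a_1\ge\dots\ge a_n$ be the eigenvalues of $\Phi$, with orthonormal eigenvectors $v_1,\dots,v_n$. Among the powers of two not exceeding $n$, choose $j$ to maximize $ja_j$. Then $T\le\ell ja_j$.

Let $F$ be the span of the $v_l$ with $j/2<l\le j$, and put $k:=\dim F\ge j/2$. By maximality,

$$a_j\le a_l\le2a_j\quad(v_l\in F),\qquad ka_j\ge T/(2\ell).\tag{7}$$

Take $G$ and $d$ as in Step 1, with $G$ independent of $X$. Let $\Pi:F\to V\cap F$ be the nearest-point map. It is the gradient of a convex function and is $1$-Lipschitz. So $B:=D\Pi(dG)$ exists almost surely, and is a symmetric operator on $F$ with $0\le B\le I$. Gaussian integration by parts, the Cauchy–Schwarz inequality and (5) give

$$\mathbb E\operatorname{tr}(I-B)^2\le\mathbb E\operatorname{tr}(I-B)=\mathbb E\big\langle G,\,G-d^{-1}\Pi(dG)\big\rangle\le k/4.\tag{8}$$

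**Step 3.** The random vector $Z:=X+\delta\,\Pi(dG)$ has a smooth density $f$, which vanishes outside $(1+\delta)V$. We show that

$$\mathbb E\,\partial_{v_l}h(Z)=\mathbb E[h(Z)\zeta_l]$$

for all test functions $h$, with suitable random variables $\zeta_l$.

If $v_l\notin F$, take $\zeta_l:=-\langle s,v_l\rangle$, so that $\mathbb E\zeta_l^2=a_l$. If $v_l\in F$, write $v_l=Bv_l+(I-B)v_l$. Integrate by parts in $G$ for the first summand and in $X$ for the second. This gives the identity with

$$\zeta_l:=\frac{\langle G,v_l\rangle}{\delta d}-\langle s,(I-B)v_l\rangle.$$

The two terms are uncorrelated, since $s$ is centred and independent of $G$. By (7),

$$\mathbb E\zeta_l^2\le(\delta d)^{-2}+2a_j\,\mathbb E\|(I-B)v_l\|^2.$$

In both cases $\partial_{v_l}f(Z)/f(Z)=-\mathbb E[\zeta_l\mid Z]$. Using (7) and (8), we obtain

$$\int_{f>0}\frac{\|\nabla f\|^2}f\le\sum_l\mathbb E\zeta_l^2\le T-ka_j+\frac{ka_j}2+\frac k{(\delta d)^2}\le T-\frac T{4\ell}+\frac{R^2}{c^2\delta^2}.$$

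Hence $\sqrt f$ belongs to the Sobolev space $H^1$. By contraction, truncation and mollification, it is an $H^1$-limit of test functions supported in $(1+\delta)V$. So the integral on the left is at least $4\lambda((1+\delta)V)$. By (6), this is at least $(1+\delta)^{-3}T\ge(1-3\delta)T$. Since $3\delta=1/(8\ell)$, it follows that

$$\frac T{8\ell}\le\frac{R^2}{c^2\delta^2}.$$

Together with (6), this proves (a). □

*Proof of Theorem 4.1.* (a) Choose real $g_n\in C_c^\infty(F_n)$ supported in $U/2$, with $\int g_n^2=1$ and $\int\|\nabla g_n\|^2\le C$. The function $x\mapsto\int g_n(u+x)g_n(u)\,du$ vanishes on $F_n\setminus U$. It is the transform of a law $P_n$ on $F_n$ whose second moment is $\int\|\nabla g_n\|^2$.

Along a subsequence, all finite-dimensional marginals of $P_n$ converge. By Fatou's lemma, they define a law $P$ on $\mathcal H$ with second moment at most $C$. Its transform vanishes on $\bigcup F_n\setminus U$, which is dense in the open set $\mathcal H\setminus U$.

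(b) Let $\widehat\nu$ vanish outside $U$, and choose $z$ with $\widehat\nu(z)\ne0$. The transform $\widehat\nu(z+\cdot)/\widehat\nu(z)$ vanishes outside $U-z\subset2U$. The projections of the corresponding measure onto the spaces $F_n$ satisfy (1), with $V=2U\cap F_n$ and with $K,R$ independent of $n$. Now apply Proposition 4.2(a).

(c) If $U$ contains a box as described, then $\lambda_n\le\frac{\pi^2}4\sum r_k^{-2}$. If $(\lambda_n)$ is bounded, then (a) applies.

Suppose finally that $U$ carries a transform. As in (b), Proposition 4.2(b) gives vectors $r^{(n)}\in U\cap F_n$ with positive coordinates and $\sum_{k\le n}(r^{(n)}_k)^{-2}\le C$. Along a subsequence, $1/r_k^{(n)}\to\alpha_k$ for each $k$, and $\sum\alpha_k^2\le C$. Put $r_k:=(\alpha_k+1/k)^{-1}$. Then $\sum r_k^{-2}<\infty$, and for each $k$ we eventually have $r_k\le r_k^{(n)}$. So $U$ contains every finitely supported vector of the box. Being closed, it contains the box. □

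**Corollary 4.4.** *Let $m\ge1$ and $b_k\ge0$. The set $\{x\in\mathcal H:\sum b_k|x_k|^m\le1\}$ carries a transform if and only if $\sum b_k^{2/(m+2)}<\infty$.*

*Proof.* The set is closed, convex and unconditional. It contains the box with sides $r_k$ if and only if $\sum b_kr_k^m\le1$. Hölder's inequality gives

$$\sum b_k^{2/(m+2)}\le\Big(\sum b_kr_k^m\Big)^{2/(m+2)}\Big(\sum r_k^{-2}\Big)^{m/(m+2)},$$

which proves necessity. For sufficiency, take $r_k$ to be a small constant times $b_k^{-1/(m+2)}$, with $r_k=k$ when $b_k=0$. □

We now return to projections.

**Corollary 4.5.** *Let $U$ be as in Theorem 4.1, and let $E_U\subset\mathbb R\oplus\mathcal H$ be the complement of $\{(t,x):t\ne0,\ x\in tU\}$. Then $E_U$ is universally determining if and only if $U$ carries no transform. In particular:*

- *if $U$ is unconditional, this holds if and only if $(\lambda_n)$ is unbounded;*
- *if $U=\{\sum x_k^2/r_k^2\le1\}$, it holds if and only if $\sum1/r_k=\infty$.*

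*Proof.* We use Proposition 2.1. Suppose that $\widehat\nu=0$ on $E_U$ and $\widehat\nu(t,x)\ne0$. Then $t\ne0$, and the slice $\widehat\nu(t,\cdot)$ is carried by $tU$.

Conversely, suppose that $U$ carries $\widehat\nu$. If $\psi\in C_c^\infty((1,2))$ is nonzero, then $\psi(t)\widehat\nu(x)$ is a nonzero transform vanishing on $E_U$. The last two assertions follow from Theorem 4.1(c) and Corollary 4.4. □

*Remark.* This is not merely a continuity phenomenon. Transforms are continuous for Sazonov's topology, which is generated by the seminorms $\langle Sx,x\rangle^{1/2}$ with $S$ positive and of trace class [14]. If $\sum r_k^{-2}<\infty$ and $\sum r_k^{-1}=\infty$, then $E_U$ is universally determining although it is not dense even in that topology.

## 5. Quadrics and diagonal hypersurfaces

We can now give the classification described in the Introduction.

**Theorem 5.1.** *Let $A$ be a bounded self-adjoint operator on $\mathcal H$ with $A_+\ne0$ and $A_-\ne0$. Put $Z:=\{x:\langle Ax,x\rangle=0\}$.*

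(a) *If $\operatorname{tr}|A|<\infty$, then $Z=\mathcal E(P,Q)$ for some mutually singular, compactly supported laws $P,Q$.*

(b) *If $\operatorname{tr}|A|=\infty$, then $Z$ is Carleman determining.*

(c) *$Z$ is universally determining if and only if $\operatorname{tr}|A|=\operatorname{tr}A_+^{1/2}=\operatorname{tr}A_-^{1/2}=\infty$.*

**Theorem 5.2.** *Let $m\ge2$, and let $(a_k)$ be a bounded real sequence, not identically zero. If $m$ is even, assume that it takes both signs. Put $Z:=\{x:\sum a_kx_k^m=0\}$.*

(a) *If $\sum|a_k|^{2/m}<\infty$, then $Z=\mathcal E(P,Q)$ for some mutually singular, compactly supported laws $P,Q$.*

(b) *If $\sum|a_k|^{2/m}=\infty$, then $Z$ is Carleman determining. If also $m$ is odd, then $Z$ is universally determining.*

(c) *If $m$ is even, then $Z$ is universally determining if and only if*

$$\sum|a_k|^{2/m}=\sum(a_k^+)^{2/(m+2)}=\sum(a_k^-)^{2/(m+2)}=\infty.$$

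*Remarks.* (i) The sign hypotheses are harmless. Without them, $Z$ lies in a proper closed subspace, and so fails to distinguish point masses.

(ii) The polynomial $p(x)=\sum k^{-3/2}x_k^3$ is the third moment of a finite measure on the unit sphere. Nevertheless, the single equation $p(x)=0$ leaves enough directions to determine every law on $\mathcal H$.

*Proof of Theorem 5.2.* Write $p(x):=\sum a_kx_k^m$. Part (a) is Theorem 3.1 with $y_k=|a_k|^{1/m}e_k$. So assume that $\sum|a_k|^{2/m}=\infty$, and let $\nu$ be a measure with $\widehat\nu=0$ on $Z$.

Suppose that $m$ is odd, and let $x$ be finitely supported. For every large $k$ with $a_k\ne0$,

$$x+c_ke_k\in Z,\qquad c_k:=(-p(x)/a_k)^{1/m}.$$

Lemma 2.3, with $\alpha_k=|a_k|^{1/m}$, gives $\widehat\nu(x)=0$. By continuity $\nu=0$, so $Z$ is universally determining.

Now let $m$ be even. Changing the sign of $p$ if necessary, we may assume that $\sum(a_k^+)^{2/m}=\infty$. The same argument applies when $p(x)<0$, using the indices with $a_k>0$. Therefore

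$$\widehat\nu=0\quad\text{on }\{p<0\}.\tag{9}$$

This set is nonempty, open and invariant under nonzero scalar multiplication. Taking $\nu=P-Q$ and applying Proposition 2.2, we obtain (b).

For (c), write $\mathcal H=\mathcal H_+\oplus\mathcal H_-$, where $\mathcal H_-$ is spanned by the $e_k$ with $a_k<0$. Thus $p(x)=p_+(x_+)-p_-(x_-)$ with $p_\pm\ge0$. The series $\sum(a_k^+)^{2/(m+2)}$ already diverges.

Suppose that $\sum(a_k^-)^{2/(m+2)}=\infty$. By (9), for each $z\in\mathcal H_+$ the slice $\widehat\nu(z+\cdot)$ on $\mathcal H_-$ vanishes outside $\{p_-\le p_+(z)+1\}$. By Corollary 4.4 it is zero. Hence $\nu=0$.

Suppose instead that this series converges. Then there is a nonzero transform $\varphi$ on $\mathcal H_-$ vanishing outside $\{p_-\le1\}$. This follows from Corollary 4.4, or by taking a bump function if $\mathcal H_-$ is finite-dimensional. Choose $v\in\mathcal H_+$ such that

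$$|\langle x_+,v\rangle|>1\quad\Longrightarrow\quad p_+(x_+)>1.\tag{10}$$

For example, take $v=a_k^{1/m}e_k$ with $a_k>0$. If $\psi\in C_c^\infty((1,2))$ is nonzero, then $\psi(\langle x_+,v\rangle)\varphi(x_-)$ is a nonzero transform that vanishes outside $\{p>0\}$. By Proposition 2.1, $Z$ is not universally determining. □

*Proof of Theorem 5.1.* If $A$ is of trace class, then it is diagonalizable, and (a) follows from Theorem 3.1. Otherwise we may assume that $\operatorname{tr}A_+=\infty$. Put $p(x):=\langle Ax,x\rangle$, and let $\widehat\nu=0$ on $Z$.

Let $(f_k)$ be an orthonormal basis of the spectral subspace of $A$ for $(0,\infty)$. The numbers $\alpha_k:=\langle Af_k,f_k\rangle^{1/2}$ are positive, and $\sum\alpha_k^2=\infty$. If $p(x)<0$, then $t\mapsto p(x+tf_k)$ has two real roots, with product $p(x)/\alpha_k^2$. One of them has modulus at most $|p(x)|^{1/2}/\alpha_k$. Lemma 2.3 again gives (9), and Proposition 2.2 gives (b).

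If also $\operatorname{tr}A_-=\infty$, then by symmetry $\widehat\nu=0$ on $\{p>0\}$ as well. So $\nu=0$, in agreement with (c).

If $\operatorname{tr}A_-<\infty$, let $\mathcal H_-$ be the spectral subspace for $(-\infty,0)$, and let $\mathcal H_+$ be its orthogonal complement. Then $A_-$ is diagonalizable on $\mathcal H_-$, and the proof of Theorem 5.2(c) applies with $m=2$. For (10), take $v:=A_+f_1/\alpha_1$ and use the Cauchy–Schwarz inequality for the form $\langle A_+\cdot,\cdot\rangle$. □

## 6. Application: Goodness-of-fit tests

Suppose that we wish to test whether independent observations $X_1,\dots,X_n$ in $\mathcal H$ have a given law $P_0$, using only projections in directions from a cone $E$. Let $(h_i)$ be a dense sequence in $E$. Let $D_n(h)$ be the Kolmogorov–Smirnov distance between the empirical law of the $\langle X_j,h\rangle$ and the law of $\langle\cdot,h\rangle$ under $P_0$. For $\alpha\in(0,1)$, reject the hypothesis when

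$$\max_{i\le n}D_n(h_i)>\sqrt{\frac{\log(2n/\alpha)}{2n}}.$$

**Proposition 6.1.** *Let the observations have law $Q$.*

(a) *If $E\subset\mathcal E(P_0,Q)$, in particular if $Q=P_0$, then the probability of rejection is at most $\alpha$ for every $n$.*

(b) *Otherwise, the probability of rejection tends to $1$.*

*Proof.* In case (a), the Dvoretzky–Kiefer–Wolfowitz inequality in Massart's form [12] bounds the probability that $D_n(h_i)>t$ by $2e^{-2nt^2}$. Now sum over $i\le n$.

In case (b), some $h_i$ lies outside the closed set $\mathcal E(P_0,Q)$. By the Glivenko–Cantelli theorem, $D_n(h_i)$ has a positive limit almost surely, whereas the threshold tends to $0$. □

Thus the test is consistent for every null law and every alternative precisely when $E$ is universally determining. Theorems 5.1 and 5.2 and Corollary 4.5 decide this for quadrics, for diagonal hypersurfaces and for complements of unconditional convex cones.

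For example, take observations in $\mathbb R\oplus L^2[0,1]$. Let $\Gamma$ be the covariance operator of Brownian motion, and discard all directions $(t,x)$ with $t\ne0$ and $\langle\Gamma x,x\rangle\le t^2$. The eigenvalues of $\Gamma$ are $\pi^{-2}(k-\frac12)^{-2}$, so the semi-axes are $r_k=\pi(k-\frac12)$ and $\sum1/r_k=\infty$. The test remains consistent against every alternative, with no moment assumption. If $\Gamma$ is replaced by $\Gamma^\beta$ for any $\beta>1$, then there are a null law and an alternative against which its power never exceeds $\alpha$.

## References

[1] Bélisle, C., Massé, J.-C. and Ransford, T. (1997). When is a probability measure determined by infinitely many projections? *Ann. Probab.* **25**, 767–786.

[2] Blachman, N. M. (1965). The convolution inequality for entropy powers. *IEEE Trans. Inform. Theory* **11**, 267–271.

[3] Bohman, H. (1960). Approximate Fourier analysis of distribution functions. *Ark. Mat.* **4**, 99–157.

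[4] Cholaquidis, A. (2026). Sharp stability for restricted Cramér–Wold projections. arXiv:2612.32456.

[5] Cholaquidis, A. and Hernández-Banadik, M. (2026). Weak convergence from projected laws on a positive-measure set of directions. arXiv:2604.10310.

[6] Colbrook, M. J. and Stepaniants, G. (2026). An affine reverse Faber–Krahn inequality via information decay. arXiv:2611.02279.

[7] Cuesta-Albertos, J. A., Fraiman, R. and Ransford, T. (2007). A sharp form of the Cramér–Wold theorem. *J. Theoret. Probab.* **20**, 201–209.

[8] Cuevas, A. and Fraiman, R. (2009). On depth measures and dual statistics. A methodology for dealing with general data. *J. Multivariate Anal.* **100**, 753–766.

[9] Ehm, W., Gneiting, T. and Richards, D. (2004). Convolution roots of radial positive definite functions with compact support. *Trans. Amer. Math. Soc.* **356**, 4655–4685.

[10] Gilbert, W. M. (1955). Projections of probability distributions. *Acta Math. Acad. Sci. Hungar.* **6**, 195–198.

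[11] Lin, V. Ya. and Pinkus, A. (1993). Fundamentality of ridge functions. *J. Approx. Theory* **75**, 295–311.

[12] Massart, P. (1990). The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. *Ann. Probab.* **18**, 1269–1283.

[13] Rényi, A. (1952). On projections of probability distributions. *Acta Math. Acad. Sci. Hungar.* **3**, 131–142.

[14] Sazonov, V. V. (1958). A remark on characteristic functionals. *Theory Probab. Appl.* **3**, 188–192.

[15] Schoenberg, I. J. (1938). Metric spaces and completely monotone functions. *Ann. of Math.* **39**, 811–841.
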